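# A Short Convergence Proof for the Inertial Primal Dual Fixed Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Zhang introduced an inertial primal dual fixed point method (iPDFP) for convex composite problems in finite dimensions. We give a short proof of their convergence theorem. Each iterate is shifted by the displacement that inertia alone would still produce, and a difference of squares then shows that a sum of two squared norms is non-increasing. No second order difference inequality or Alvarez–Attouch lemma is needed. Assuming that a primal dual solution exists and that the step sizes obey the original restrictions, the proof covers every sequence of inertial factors between zero and the original bound. The factors need not be monotone and may reach the bound.

## 1 Introduction

This paper concerns the composite problem

$$\min_{x\in\mathbb R^d} f(x)+g(Bx). \tag{1.1}$$

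Throughout, $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, $\nabla f$ is $\frac1\beta$-Lipschitz for some $\beta>0$, $g:\mathbb R^m\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semi-continuous, and $B$ is an $m\times d$ matrix. A typical instance is total variation reconstruction, where $B$ is a discrete gradient.

The primal dual fixed point method (PDFP) [6, 11] solves (1.1) without evaluating the proximal map of $g\circ B$. Zhu and Zhang [15] added an extrapolation step with factors $\theta_k$. Their main theorem [15, Theorem 3.1] asserts that, for admissible step sizes, the resulting method iPDFP converges if $\theta_k$ is non-decreasing and $0\le\theta_k<\bar\theta$, where $\bar\theta$ is explicit. This is the theorem we reprove. Their separate prediction correction scheme is not considered here.

The shortest earlier route known to us starts from the fact that PDFP is a forward-backward method in a suitable metric [7]. One then applies the inertial analysis of Lorenz and Pock [10, Theorems 1 and 2] or that of Maulén, Fierro and Peypouquet [13, Lemma 2, Theorems 4 and 6]; see also [8]. Like the proof in [15], these arguments follow Alvarez and Attouch [1]. Write $u_k$ for the primal dual iterate and $u^*$ for a solution. After a one-step estimate, they proceed as follows:

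1. Derive a second order difference inequality for $\|u_k-u^*\|^2$.
2. Use the monotonicity of $\theta_k$ to form a non-increasing energy, which contains a negative multiple of $\|u_{k-1}-u^*\|^2$.
3. Bound this energy from below by a separate recursion, and deduce $\sum_k\|u_k-u_{k-1}\|^2<\infty$.
4. Return to the difference inequality and sum positive parts to show that $\|u_k-u^*\|$ converges. This is the Alvarez–Attouch lemma.
5. Identify the cluster points and apply Opial's lemma.

We keep the one-step estimate and use a different energy:

$$E_k=\|u_k+w_k-u^*\|^2+\|w_k\|^2,\qquad w_k=(\theta_k+\theta_k\theta_{k+1}+\cdots)(u_k-u_{k-1}). \tag{1.2}$$

Expanding the two squares shows that $E_k$ is non-increasing, and this replaces stages 1 and 2. Since $\|u_k-u^*\|^2\le 2E_k$, the recursion in stage 3 and the lemmas in stages 4 and 5 are unnecessary. The proof also covers the case $\theta_k\uparrow\bar\theta$. The statement in [15] allows this case, but the convergence proofs just described require a uniform gap below $\bar\theta$ (see Remark 3.2).

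Several ingredients of (1.2) are known. The point $u_k+w_k$ is the auxiliary point in the analysis of accelerated gradient methods [5], where its squared distance to a minimizer is paired with a function value gap. We take the series defining it from Attouch and Cabot [2, 3], who used it to treat general, possibly non-monotone, factors. For $\theta_k\equiv\frac13$, the energy (1.2) is a multiple of the quadratic form for the two-step backward differentiation formula in Dahlquist's G-stability theory [9]. Arguments outside the pattern of [1] also exist for other iterations. Malitsky and Tam [12] gave one for a reflected scheme with constant inertia, which includes the inertial proximal point method. Sadeghi, Banert and Giselsson [14] used a sum of squares for a safeguarded forward-backward method. Our contribution is the descent estimate for (1.2) with variable factors, and the convergence proof up to the boundary that follows from it.

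Section 2 recalls the algorithm. Section 3 states the theorem and derives it from two lemmas, whose complete proofs are in the Appendix.

## 2 Algorithm

We begin with the notation and the notion of solution.

**Definition 2.1.** *Let $g^*(p)=\sup_y\{\langle p,y\rangle-g(y)\}$. For $\tau>0$, let $\mathrm{Prox}_{\tau g^*}(q)$ be the minimizer of $g^*+\frac1{2\tau}\|\cdot-q\|_2^2$. The largest eigenvalue of $BB^T$ is written $\rho_{\max}(BB^T)$. For $0<\lambda<1/\rho_{\max}(BB^T)$, let $M$ be the positive definite matrix $I-\lambda BB^T$.*

**Definition 2.2.** *The set $\Omega^*$ of primal dual solutions consists of the pairs $u^*=(x^*,p^*)$ such that*

$$\nabla f(x^*)+B^Tp^*=0,\qquad Bx^*\in\partial g^*(p^*). \tag{2.1}$$

These are the saddle points of $f(x)+\langle Bx,p\rangle-g^*(p)$, and their first components solve (1.1). We assume $\Omega^*\neq\emptyset$, as is implicit in [15].

We use only the following textbook facts of convex analysis [4].

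- The operator $\partial g^*$ is monotone and has closed graph. Moreover, $p=\mathrm{Prox}_{\tau g^*}(q)$ if and only if $q-p\in\tau\,\partial g^*(p)$.
- (Baillon–Haddad) For all $x,z\in\mathbb R^d$,

$$\langle\nabla f(z)-\nabla f(x),z-x\rangle\ge\beta\|\nabla f(z)-\nabla f(x)\|_2^2. \tag{2.2}$$

The method of [15] generates $u_k=(x_k,p_k)$ as follows.

> **Algorithm 1: iPDFP**
>
> **Step 1:** Take any $u_0,u_1\in\mathbb R^d\times\mathbb R^m$ and parameters $\gamma,\lambda,(\theta_k)_{k\ge1}$.
>
> **Step 2:** For $k=1,2,\dots$, compute
>
> $$\begin{aligned}
> z_k&=x_k+\theta_k(x_k-x_{k-1}),\\
> v_k&=p_k+\theta_kM(p_k-p_{k-1}),\\
> y_{k+1}&=z_k-\gamma\nabla f(z_k)-\gamma B^Tp_k,\\
> p_{k+1}&=\mathrm{Prox}_{\frac\lambda\gamma g^*}\big(\tfrac\lambda\gamma By_{k+1}+v_k\big),\\
> x_{k+1}&=z_k-\gamma\nabla f(z_k)-\gamma B^Tp_{k+1}.
> \end{aligned}$$

## 3 Convergence analysis

**Theorem 3.1.** *Let $f,g,B$ be as in Section 1, with $\Omega^*\ne\emptyset$. Assume that*

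- *$0<\lambda<1/\rho_{\max}(BB^T)$ and $0<\gamma<2\beta$;*
- *$0\le\theta_k\le\bar\theta:=\dfrac{\sqrt{8c+1}-(2c+1)}{2(1-c)}$ for all $k$, where $c=1-\dfrac{\gamma}{2\beta}$.*

*Then the iterates $u_k$ of Algorithm 1 converge to a point of $\Omega^*$.*

**Remark 3.1.** Since $0<c<1$, there is a unique $a\in(0,\frac12)$ with

$$c=a+2a^2. \tag{3.1}$$

Then $\sqrt{8c+1}=1+4a$ and $1-c=(1+a)(1-2a)$, so $\bar\theta=\frac a{1+a}<\frac13$. The bound $\min\{\bar\theta,\frac13\}$ in [15, Theorem 3.1] is therefore $\bar\theta$, and that theorem is contained in the one above.

For the proof we fix the metric, which is that of [7, 15], and define the energy.

**Definition 3.1.** *With $R=\frac{\gamma^2}\lambda M$, equip $\mathcal H=\mathbb R^d\times\mathbb R^m$ with the inner product*

$$\langle(x,p),(x',p')\rangle_{\mathcal H}=\langle x,x'\rangle+\langle p,Rp'\rangle.$$

*For $k\ge1$ and $u^*\in\Omega^*$, set*

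$$\begin{gathered}
\Delta_k=u_k-u_{k-1},\qquad r_k=(r_k^x,r_k^p)=\Delta_{k+1}-\theta_k\Delta_k,\\
a_k=\theta_k+\theta_k\theta_{k+1}+\theta_k\theta_{k+1}\theta_{k+2}+\cdots,\qquad w_k=a_k\Delta_k,\\
E_k(u^*)=\|u_k+w_k-u^*\|_{\mathcal H}^2+\|w_k\|_{\mathcal H}^2 .
\end{gathered}$$

If $r_j$ vanished for all $j\ge k$, the iterates would move by inertia alone and converge to $u_k+w_k$. From the definition of $a_k$ and comparison with a geometric series,

$$a_k=\theta_k(1+a_{k+1}),\qquad 0\le a_k\le\frac{\bar\theta}{1-\bar\theta}=a. \tag{3.2}$$

Both lemmas below assume the hypotheses of Theorem 3.1. The first is the usual one-step estimate for forward-backward methods (compare [10]). The second is the key point.

**Lemma 3.1.** *For each $k\ge1$ there is $s_{k+1}\in\partial g^*(p_{k+1})$ such that*

$$r_k^x=-\gamma\big(\nabla f(z_k)+B^Tp_{k+1}\big),\qquad Rr_k^p=-\gamma\big(s_{k+1}-Bx_{k+1}\big). \tag{3.3}$$

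*Moreover, for every $u^*\in\Omega^*$,*

$$2\langle r_k,u_{k+1}-u^*\rangle_{\mathcal H}\le(1-c)\|r_k\|_{\mathcal H}^2. \tag{3.4}$$

**Lemma 3.2.** *For each $k\ge1$ and every $u^*\in\Omega^*$,*

$$E_k(u^*)-E_{k+1}(u^*)\ge(a-a_{k+1})\|r_k\|_{\mathcal H}^2+\|w_{k+1}-w_k\|_{\mathcal H}^2. \tag{3.5}$$

*Proof of Theorem 3.1.*

**STEP I: The iterates are bounded.** Fix $u^*\in\Omega^*$. By (3.2) and (3.5), the nonnegative sequence $E_k(u^*)$ is non-increasing. Hence $(u_k)$ is bounded, because

$$\|u_k-u^*\|_{\mathcal H}^2\le2E_k(u^*). \tag{3.6}$$

The left side of (3.5) tends to zero and $0\le a-a_{k+1}\le1$, so we also have

$$w_{k+1}-w_k\to0,\qquad(a-a_{k+1})r_k\to0. \tag{3.7}$$

**STEP II: The increments tend to zero.** The recursion in (3.2) gives

$$\Delta_{k+1}+(w_{k+1}-w_k)=(1+a_{k+1})\Delta_{k+1}-a_k\Delta_k=(1+a_{k+1})r_k. \tag{3.8}$$

Multiplying by $a-a_{k+1}$ and using (3.7), we get $a\Delta_{k+1}-w_{k+1}=(a-a_{k+1})\Delta_{k+1}\to0$. Since $w_{k+1}-w_k\to0$ and $a>0$, it follows that $\Delta_{k+1}-\Delta_k\to0$. For each fixed $n\ge1$, therefore,

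$$u_{k+n}-u_k=\Delta_{k+1}+\dots+\Delta_{k+n}=n\Delta_k+o(1)\qquad(k\to\infty).$$

Thus $\limsup_k\|\Delta_k\|_{\mathcal H}\le\frac2n\sup_j\|u_j\|_{\mathcal H}$ for every $n$. So $\Delta_k\to0$, and consequently $r_k\to0$ and $w_k\to0$.

**STEP III: The iterates converge.** Choose a subsequence $u_{k_j}\to\bar u=(\bar x,\bar p)$. By Step II, $u_{k_j+1}\to\bar u$ and $z_{k_j}\to\bar x$. Passing to the limit in (3.3) gives $\nabla f(\bar x)+B^T\bar p=0$ and $s_{k_j+1}\to B\bar x$. The graph of $\partial g^*$ is closed, so $\bar u\in\Omega^*$.

By Lemma 3.2, $E_k(\bar u)$ is non-increasing. It tends to zero along $(k_j)$, hence along the whole sequence. Now (3.6), with $\bar u$ in place of $u^*$, gives $u_k\to\bar u$. $\square$

**Remark 3.2.** If $\sup_k\theta_k<\bar\theta$, then $\sup_ka_k<a$ and Step II is immediate: (3.7) gives $r_k\to0$, and (3.8) gives $\Delta_k\to0$. The rest of that step serves only the boundary case.

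For example, $\theta_k=\frac k{k+1}\bar\theta$ satisfies the hypotheses of [15, Theorem 3.1], but $c(1-\theta_k)^2-\theta_k(1+\theta_k)\to0$. The proof in [15] needs this quantity to stay above some $\varepsilon>0$ (condition (3.6) there). Condition (17) of [10] and Hypothesis B of [13] impose the corresponding gap. Step II shows that the theorem nevertheless holds as stated.

## 4 Conclusions

When a primal dual solution exists and the step sizes are admissible, convergence of iPDFP follows from the standard one-step estimate and the descent of a sum of two squares. The inertial factors enter only through the tail sums in (3.2). For this reason the same proof applies to every sequence in $[0,\bar\theta]$.

## Appendix

*Proof of Lemma 3.1.* Since $r_k^x=x_{k+1}-z_k$, the first equation in (3.3) is the update of $x_{k+1}$. Next, $y_{k+1}=x_{k+1}+\gamma B^T(p_{k+1}-p_k)$, so the proximal step gives

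$$\begin{aligned}
\tfrac\lambda\gamma\,\partial g^*(p_{k+1})\ni\tfrac\lambda\gamma By_{k+1}+v_k-p_{k+1}
&=\tfrac\lambda\gamma Bx_{k+1}-M(p_{k+1}-p_k)+\theta_kM(p_k-p_{k-1})\\
&=\tfrac\lambda\gamma Bx_{k+1}-Mr_k^p .
\end{aligned}$$

Multiplication by $\gamma^2/\lambda$ yields the second equation.

Put $h=\nabla f(z_k)-\nabla f(x^*)$. Pair (3.3) with $u_{k+1}-u^*$ and use (2.1). The two terms $\pm\langle B(x_{k+1}-x^*),p_{k+1}-p^*\rangle$ cancel, leaving

$$\begin{aligned}
\tfrac1\gamma\langle r_k,u_{k+1}-u^*\rangle_{\mathcal H}
&=-\langle h,z_k-x^*\rangle-\langle h,r_k^x\rangle-\langle s_{k+1}-Bx^*,p_{k+1}-p^*\rangle\\
&\le-\beta\|h\|_2^2-\langle h,r_k^x\rangle\le\tfrac1{4\beta}\|r_k^x\|_2^2 .
\end{aligned}$$

The first inequality uses (2.2) and the monotonicity of $\partial g^*$, and the second completes the square. Since $\|r_k^x\|_2\le\|r_k\|_{\mathcal H}$ and $\frac\gamma{2\beta}=1-c$, this proves (3.4). $\square$

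*Proof of Lemma 3.2.* All norms and inner products here are those of $\mathcal H$. Write $b=a_{k+1}$, and let

$$\sigma=(u_{k+1}+w_{k+1})-(u_k+w_k),\qquad\delta=w_{k+1}-w_k$$

be the increments of the two vectors in the energy. By (3.2) and the definition of $w_k$,

$$\sigma=(1+b)\Delta_{k+1}-a_k\Delta_k=(1+b)r_k,\qquad w_{k+1}=b(\sigma-\delta).$$

The second relation gives the difference of squares $\langle w_{k+1},\sigma+\delta\rangle=b(\|\sigma\|^2-\|\delta\|^2)$. Expand

$$E_k(u^*)=\|(u_{k+1}+w_{k+1}-u^*)-\sigma\|^2+\|w_{k+1}-\delta\|^2$$

and then apply (3.4):

$$\begin{aligned}
E_k(u^*)-E_{k+1}(u^*)
&=\|\sigma\|^2+\|\delta\|^2-2\langle w_{k+1},\sigma+\delta\rangle-2\langle\sigma,u_{k+1}-u^*\rangle\\
&=(1-2b)\|\sigma\|^2+(1+2b)\|\delta\|^2-2\langle\sigma,u_{k+1}-u^*\rangle\\
&\ge(1+b)\big[(1-2b)(1+b)-(1-c)\big]\|r_k\|^2+\|\delta\|^2 .
\end{aligned}$$

By (3.1), the bracket equals $(a-b)+2(a^2-b^2)$. Since $0\le b\le a$, the coefficient of $\|r_k\|^2$ is at least $a-b$, which proves (3.5). $\square$

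## References

Statement and equation numbers for [10] and [13] refer to the arXiv versions.

[1] F. ALVAREZ AND H. ATTOUCH, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Analysis, 9 (2001), pp. 3–11.

[2] H. ATTOUCH AND A. CABOT, *Convergence rates of inertial forward-backward algorithms*, SIAM Journal on Optimization, 28 (2018), pp. 849–874.

[3] H. ATTOUCH AND A. CABOT, *Convergence of a relaxed inertial forward-backward algorithm for structured monotone inclusions*, Applied Mathematics and Optimization, 80 (2019), pp. 547–598.

[4] H. H. BAUSCHKE AND P. L. COMBETTES, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[5] A. BECK AND M. TEBOULLE, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM Journal on Imaging Sciences, 2 (2009), pp. 183–202.

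[6] P. CHEN, J. HUANG, AND X. ZHANG, *A primal-dual fixed point algorithm for convex separable minimization with applications to image restoration*, Inverse Problems, 29 (2013), 025011.

[7] P. L. COMBETTES, L. CONDAT, J.-C. PESQUET, AND B. C. VŨ, *A forward-backward view of some primal-dual optimization methods in image recovery*, arXiv:1406.5439, (2014).

[8] D. CORTILD AND J. PEYPOUQUET, *Krasnoselskii-Mann iterations: inertia, perturbations and approximation*, Journal of Optimization Theory and Applications, (2025), doi:10.1007/s10957-024-02600-5.

[9] G. DAHLQUIST, *G-stability is equivalent to A-stability*, BIT, 18 (1978), pp. 384–401.

[10] D. A. LORENZ AND T. POCK, *An inertial forward-backward algorithm for monotone inclusions*, Journal of Mathematical Imaging and Vision, 51 (2015), pp. 311–325; arXiv:1403.3522.

[11] I. LORIS AND C. VERHOEVEN, *On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty*, Inverse Problems, 27 (2011), 125007.

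[12] Y. MALITSKY AND M. K. TAM, *A forward-backward splitting method for monotone inclusions without cocoercivity*, SIAM Journal on Optimization, 30 (2020), pp. 1451–1472.

[13] J. J. MAULÉN, I. FIERRO, AND J. PEYPOUQUET, *Inertial Krasnoselskii-Mann iterations*, arXiv:2210.03791, (2022).

[14] H. SADEGHI, S. BANERT, AND P. GISELSSON, *Forward-backward splitting with deviations for monotone inclusions*, arXiv:2112.00776, (2021).

[15] Y.-N. ZHU AND X. ZHANG, *Two modified schemes for the primal dual fixed point method*, CSIAM Transactions on Applied Mathematics, 2 (2021), pp. 108–130.
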